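# Nonlinear conjugate gradients with doubly logarithmic complexity for degenerate subanalytic problems

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper presents a nonlinear conjugate gradient (CG) method that stores a fixed number of vectors and uses only function values in its line searches. Let the objective be continuously differentiable and bounded below. Suppose that it is either semialgebraic, or subanalytic (for example, real analytic) with a bounded initial sublevel set. Then, in exact arithmetic and for almost every choice of an auxiliary center, the method reaches a gradient norm of at most $\varepsilon$ after $\mathcal O(\log\log\varepsilon^{-1})$ function and gradient evaluations. The stationary points may be degenerate and need not be isolated. The constants depend on the problem and are not explicit. A deterministic variant needs no condition on the center, and no deterministic method achieves a smaller order on this class. The method keeps the $\mathcal O(\varepsilon^{-2})$ bound for Lipschitz continuous gradients and minimizes strictly convex quadratics in $n$ variables in at most $n$ steps.

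**Keywords** Unconstrained optimization · nonlinear conjugate gradients · complexity · degenerate stationary points · subanalytic functions · extrapolation

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

where $f$ is continuously differentiable with gradient $g$. Given a starting point $x^0$ with $g(x^0)\ne0$, we count the evaluations of $f$ and $g$ needed to find a point with

$$\|g(x)\|\le\varepsilon,\qquad f(x)\le f(x^0). \tag{2}$$

The norm is Euclidean. A fixed positive definite preconditioner can be included by a linear change of variables. All arithmetic is exact.

### 1.1 Related work

#### 1.1.1 Assumptions and standard complexity

Put $\Omega:=\{x\mid f(x)<f(x^0)\}$. We use the following assumptions.

(A1) $\underline f:=\inf f>-\infty$. We write $\Delta:=f(x^0)-\underline f$.

(A2) The gradient is Lipschitz continuous with constant $\overline\gamma$.

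(A3) The graph of $f$ over $\Omega$ is globally subanalytic.

Assumption (A3) holds if $f$ is semialgebraic, for example polynomial or piecewise polynomial on semialgebraic pieces. It also holds if $\Omega$ is bounded and $f$ is real analytic or, more generally, subanalytic [14]. It does not require second derivatives to exist everywhere.

A stationary point is a **strong local minimizer** if $f$ is $C^2$ near it and the Hessian there is positive definite.

Under (A1) and (A2), the dimension-free worst-case complexity has order $\varepsilon^{-2}$ [6]. With Lipschitz second derivatives the order becomes $\varepsilon^{-7/4}$, and with Lipschitz third derivatives it becomes $\varepsilon^{-5/3}$ up to a logarithm [5, 20, 28, 29]. The lower bounds let the function and its dimension vary with $\varepsilon$. They leave open how fast a method can converge on a fixed function, which is the question studied here.

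#### 1.1.2 Nonlinear CG methods

Neumaier, Kimiaei & Azmi [23] introduced the method `NCG`, which combines directions of minimal zigzagging with a gradient-free line search. It terminates finitely on quadratics. Their main result [23, Theorem 8] assumes (A1) and (A2) and has three parts:

- The complexity is $\mathcal O(\varepsilon^{-2})$. The constant in the proof is proportional to the restart length, which is at least $n$.
- If the initial sublevel set is bounded, a subsequence converges to a stationary point.
- The complexity is $\mathcal O(\log\varepsilon^{-1})$ if $f$ has a strong local minimizer and no other stationary point. The proof uses convergence of the iterates to this minimizer.

Chan-Renous-Legoubin & Royer [7] obtained complexity bounds from other restart rules. Karimi & Vavasis [18] combined CG with accelerated gradient steps to get optimal rates for convex functions. The $n$-step quadratic convergence of restarted CG is classical (Cohen [8], McCormick & Ritter [21]). It requires a positive definite Hessian at the limit.

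#### 1.1.3 Degenerate stationary points

The usual tool for subanalytic functions is the Łojasiewicz inequality $|f(x)-f(\widehat x)|^\theta\le C\|g(x)\|$. It yields convergence of bounded descent sequences [1]. For $\theta>\frac12$, however, it gives only sublinear rates, such as $\mathcal O(k^{-1/(2\theta-1)})$ for the function values [2, 16].

Faster rates are known under additional structure. Rebjock & Boumal [24] treat superlinear convergence of second-order methods to nonisolated minimizers when $\theta=\frac12$. Davis, Drusvyatskiy & Jiang [10] prove nearly linear convergence of a gradient method under fourth-order growth and further regularity. Deflation restores quadratic convergence at isolated singular zeros of polynomial systems, using higher derivatives and rank decisions [19]. We know of no earlier method with even a linear rate for all functions satisfying (A1) and (A3).

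#### 1.1.4 Path following and extrapolation

Extrapolation along a path of penalized minimizers goes back to Fiacco & McCormick [15]. The closest predecessor of our extrapolation step is the power series endgame of Morgan, Sommese & Wampler [22], which approximates the singular endpoint of a homotopy path from its Puiseux expansion. Similar reparametrizations are used for central paths [3, 27].

That generic perturbations of semialgebraic problems are nondegenerate is shown by Drusvyatskiy, Ioffe & Lewis [11]. Finding negative curvature by CG is also well known [25, 26]. We use all these ideas.

### 1.2 An overview of our method

Our method `XCG` (extrapolated CG) applies the directions of [23] both to $f$ and to the regularized functions

$$F_\lambda(x):=f(x)+\frac\lambda2\|x-c\|^2,\qquad\lambda>0, \tag{3}$$

where $c\in\Omega$ is a fixed **center**.

#### 1.2.1 Extrapolated restarts

Under (A1) and (A3), for almost every $c$ and small $\lambda$, the relevant stationary points of $F_\lambda$ are nondegenerate and lie on finitely many curves. Near a curve of minimizers, restarted CG converges superlinearly in a ball whose radius is a power of $\lambda$. Extrapolation in a root of $\lambda$ produces a restart point inside the corresponding ball for $\lambda^2$. Hence $\lambda$ can be squared again and again at constant cost. The unknown exponents are handled by a single integer, which is increased after each failure.

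#### 1.2.2 A complexity bound

Theorem 3 shows that, under (A1) and (A3) and for almost every center, `XCG` needs

$$\mathcal O(\log\log\varepsilon^{-1})$$

evaluations. For such functions, this removes both hypotheses of the logarithmic bound in [23], nondegeneracy and uniqueness of the stationary point, and replaces $\log$ by $\log\log$. Theorem 4 shows that the order is optimal.

Without (A3), the $\mathcal O(\varepsilon^{-2})$ bound remains valid under (A1) and (A2). For a bounded sublevel set whose only stationary point is a strong local minimizer, the bound becomes $o(\log\varepsilon^{-1})$.

Like the logarithmic bound of [23], the new bounds concern a fixed problem as $\varepsilon\to0$. Their constants may be very large, and we make no claim about practical performance.

## 2 A basic restarted conjugate gradient algorithm

This section studies CG cycles for a continuously differentiable function $F$, which will later be $f$ or $F_\lambda$.

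### 2.1 CG cycles

Algorithm 1 uses the minimal zigzagging direction of [23, Theorem 3], normalized by $\nabla F(x)^Tp=-1$. This is a rescaled Dai–Yuan direction [9]. The step size comes from one quadratic interpolation of function values. The parameter $R\in\,]0,\infty]$ bounds the step length, and $1/0:=\infty$.

**Algorithm 1** `CYCLE`$(F,x,R)$, **one CG cycle**

1. Set $p=0$. Repeat steps 2–5 at most $n$ times, then return $x$.
2. Compute $v=\nabla F(x)$. If $v=0$, return $x$.
3. Replace $p$ by $p-\dfrac{1+v^Tp}{\|v\|^2}\,v$.
4. Put $\tau=\|p\|^{-2}$, $\ h=\dfrac{2\,(F(x+\tau p)-F(x)+\tau)}{\tau^2}$, and $\alpha=\min\Big\{\dfrac1{\max(h,0)},\dfrac R{\|p\|}\Big\}$.
5. If $\alpha=\infty$ or $F(x+\alpha p)\ge F(x)$, return $x$. Otherwise replace $x$ by $x+\alpha p$.

A cycle never increases $F$ and uses at most $3n+1$ evaluations. Since $v^Tp=-1$,

$$\|\tau p\|=\|p\|^{-1}\le\|v\|. \tag{4}$$

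If $F$ is $C^2$ near the segment $[x,x+\tau p]$, Taylor's theorem gives

$$h=p^T\nabla^2F(\zeta)\,p\quad\text{for some }\zeta\text{ on this segment.} \tag{5}$$

For $F(u)=\frac12u^TAu$ with symmetric $A$, and $R=\infty$, the cycle is the linear CG method of Hestenes & Stiefel [17] in the scaling

$$r_k=Au_k,\quad d_k=d_{k-1}-\frac{r_k}{\|r_k\|^2},\quad h_k=d_k^TAd_k,\quad u_{k+1}=u_k+\frac{d_k}{h_k}, \tag{6}$$

with $d_{-1}=0$. The recurrence runs until $r_k=0$ or $h_k\le0$. We use its standard properties: the $r_k$ are mutually orthogonal, the $d_k$ are $A$-conjugate, and $r_k^Td_{k-1}=0$.

If $A$ is positive definite with condition number $\kappa$, then $r_k=0$ for some $k\le n$, and $u_k^TAu_k$ decreases. Consequently, as long as $r_k\neq0$,

$$\|r_k\|\le\sqrt\kappa\,\|r_j\|\ \ (j\le k),\qquad \frac1{\|r_k\|^2}\le\|d_k\|^2=\sum_{j\le k}\frac1{\|r_j\|^2}\le\frac{n\kappa}{\|r_k\|^2}. \tag{7}$$

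### 2.2 Cycles near a strong local minimizer

The first lemma adapts the classical results [8, 21] to this line search.

**Lemma 1** *Let $\widehat x$ be a strong local minimizer of $F$ with Hessian $A$, and put $\omega(t):=\sup_{\|y-\widehat x\|\le t}\|\nabla^2F(y)-A\|$. There is a constant $C$ such that, whenever $\delta:=\|x-\widehat x\|$ is sufficiently small, `CYCLE`$(F,x,\infty)$ evaluates $F$ and $\nabla F$ only within distance $C\delta$ of $\widehat x$, and its output $x^+$ satisfies*

$$\|x^+-\widehat x\|\le C\delta\,\big(\delta+\omega(C\delta)\big).$$

*Proof* Assume $\widehat x=0$ and $\delta>0$. Let $x_k,v_k,p_k$ be the points, gradients and directions of the cycle.

*Stability.* Near $0$ we have $\frac34A\preceq\nabla^2F\preceq\frac54A$. By (4) and (5), $h>0$, and both $\tau p_k$ and $p_k/h$ have length $\mathcal O(\|v_k\|)$. Taylor's theorem gives

$$F(x_k+p_k/h)-F(x_k)\le-\frac1h+\frac1{2h}\cdot\frac53<0 .$$

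Thus the cycle ends early only if $v_k=0$. All points evaluated in step $k$, including $x_{k+1}$, have norm at most $C_1\|x_k\|$, with $C_1\ge1$ depending only on $A$. Hence all points have norm at most $C_1^n\delta$. Put $\eta:=\delta+\omega(C_1^n\delta)$.

*Comparison.* Run (6) from $u_0=x_0$. For a constant $T$ chosen below, let $k^*\le n$ be the first index with $\|r_{k^*}\|\le T\eta\delta$. For $k<k^*$ put $\epsilon_k:=\eta\delta/\|r_k\|<1/T$. We show by induction that

$$x_k=u_k+\mathcal O(\eta\delta),\qquad p_{k-1}=d_{k-1}+\mathcal O\big(\eta\delta/\|r_{k-1}\|^2\big) \tag{8}$$

for $k\le k^*$, with constants depending only on $A$ and $n$. For $k=0$, both errors are zero.

Suppose that (8) holds for some $k<k^*$. Then

$$v_k=Ax_k+\mathcal O(\eta\delta)=r_k+\mathcal O(\epsilon_k\|r_k\|).$$

By (7), $p_{k-1}=d_{k-1}+\mathcal O(\epsilon_k/\|r_k\|)$ and $\|d_{k-1}\|=\mathcal O(1/\|r_k\|)$. Since $r_k^Td_{k-1}=0$, we get $v_k^Tp_{k-1}=\mathcal O(\epsilon_k)$. For large $T$ it follows that $v_k\ne0$ and

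$$p_k=d_k+\mathcal O(\epsilon_k/\|r_k\|).$$

Because $\|r_k\|=\mathcal O(\delta)$, we have $\eta=\mathcal O(\epsilon_k)$. So (5) and (7) give $h=h_k(1+\mathcal O(\epsilon_k))$. For large $T$, therefore,

$$p_k/h=d_k/h_k+\mathcal O(\epsilon_k\|r_k\|)=d_k/h_k+\mathcal O(\eta\delta).$$

This proves (8) for $k+1$. There are at most $n$ induction steps, so one value of $T$, depending only on $A$ and $n$, serves for all of them.

With this $T$ fixed, (8) gives $\|x_{k^*}\|=\mathcal O(\eta\delta)$. The remaining steps enlarge the norm by a factor of at most $C_1^n$. □

### 2.3 Cycles near a saddle point

Let $e_1,\dots,e_n$ be the coordinate vectors. For a point $x$ and $\delta>0$, the $i$th **probe** is the run

$$y=\texttt{CYCLE}(F,\ x+\delta e_i,\ \delta^{3/4}).$$

It **succeeds** if $F(y)\le F(x)-\delta^2$.

**Lemma 2** *Let $F$ be $C^3$ near a stationary point $\widehat x$ whose Hessian $A$ is nonsingular and has a negative eigenvalue. Let $C>0$. For all sufficiently small $\delta$ and all $x$ with $\|x-\widehat x\|\le C\delta^2$, some probe succeeds and evaluates $F$ and $\nabla F$ only within distance $\mathcal O(\delta^{3/4})$ of $\widehat x$.*

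*Proof* Assume $\widehat x=0$ and put $R:=\delta^{3/4}$. Choose $e_i$ outside the span of the eigenvectors with positive eigenvalues. Run (6) from $u_0=e_i$, and let $k^*$ be the index at which it stops.

Suppose that $r_{k^*}=0$. Then $u_{k^*}=0$, so $e_i$ lies in

$$V:=\operatorname{span}(d_0,\dots,d_{k^*-1})=\operatorname{span}(r_0,\dots,r_{k^*-1}).$$

The space $V$ is $A$-invariant because $Ad_k=h_k(r_{k+1}-r_k)$. By conjugacy, $A$ is positive definite on $V$. This contradicts the choice of $e_i$. Hence $r_{k^*}\ne0$ and $h_{k^*}\le0$, and orthogonality gives $k^*\le n-1$.

The quantities in (6) do not depend on $\delta$. We claim that the $i$th probe satisfies, for $k\le k^*$,

$$x_k=\delta u_k+\mathcal O(\delta^2),\qquad\delta p_k=d_k+\mathcal O(\delta),\qquad\delta^2h=h_k+\mathcal O(\delta). \tag{9}$$

The first relation holds for $k=0$. If it holds for $k$, then $v_k=\delta r_k+\mathcal O(\delta^2)$. The second relation now follows from step 3 of Algorithm 1 and its predecessor, and the third from (4) and (5). If $k<k^*$, then $h_k>0$, and

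$$p_k/h=\delta d_k/h_k+\mathcal O(\delta^2)$$

is shorter than $R$. This step changes $F$ by $-\delta^2/(2h_k)+\mathcal O(\delta^3)<0$. So it is taken, and the first relation holds for $k+1$.

Now let $k=k^*$. By (9), $\max(h,0)=\mathcal O(1/\delta)$, while $\|p_k\|$ has exact order $1/\delta$. Hence $\alpha=R/\|p_k\|\ge c_1\delta R$ for some $c_1>0$. Since $h_{k}\le0$, the second derivative of $F$ in the direction $p_k/\|p_k\|$ is at most $\mathcal O(R)$ along the step. Thus

$$F(x_k+\alpha p_k)-F(x_k)\le-c_1\delta R+\mathcal O(R^3)=-c_1\delta^{7/4}+\mathcal O(\delta^{9/4}).$$

The step is taken. As $F(x_k)-F(x)=\mathcal O(\delta^2)$ and later steps do not increase $F$, the probe succeeds for small $\delta$. All steps have length at most $R$, so (4) gives the assertion on the evaluation points. □

### 2.4 The `DESC` algorithm and its complexity

**Algorithm 2** `DESC`$(F,x,\mathtt{tol})$, **restarted CG descent**

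1. Replace $x$ by `CYCLE`$(F,x,\infty)$.
2. Compute $v=\nabla F(x)$. If $\|v\|\le\mathtt{tol}$, return $x$.
3. Find the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ with $F(x-\alpha v)\le F(x)-\frac\alpha2\|v\|^2$. Replace $x$ by $x-\alpha v$ and go to step 1.

We call the points examined in step 2 **test points**.

If $\mathtt{tol}>0$ and the initial sublevel set of $F$ is compact, `DESC` terminates. Indeed, by uniform continuity there is an $\alpha_0>0$ such that $\|\nabla F(x-\alpha v)-v\|\le\mathtt{tol}/2$ for all $x$ in this set and all $0\le\alpha\le\alpha_0$. Step 3 accepts every such $\alpha$, so each pass decreases $F$ by a fixed amount.

**Theorem 1** *Suppose that (A1) and (A2) hold, and run `DESC`$(f,x^0,\varepsilon)$.*

*(i) The number of evaluations is $\mathcal O(\varepsilon^{-2})$. It is $\mathcal O(\log\varepsilon^{-1})$ if $f$ is strongly convex.*

*(ii) If $\varepsilon=0$ and the run is infinite, the gradients at the test points tend to zero.*

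*(iii) Suppose that $\{f\le f(x^0)\}$ is bounded and its only stationary point is a strong local minimizer $\widehat x$. Then the number of evaluations is $o(\log\varepsilon^{-1})$. It is $\mathcal O(\log\log\varepsilon^{-1})$ if the Hessian is Lipschitz continuous near $\widehat x$.*

*Proof* Step 3 accepts every $\alpha\le1/\overline\gamma$. So each pass has bounded cost, and step 3 decreases $f$ by at least $\|g(x)\|^2/\max(2,4\overline\gamma)$. Summation gives (ii) and the first part of (i). For strongly convex $f$, the quantities $\|g\|^2$ and $f-\underline f$ are comparable, so $f-\underline f$ decreases geometrically.

In (iii), an infinite sequence of test points converges to $\widehat x$ by (ii) and compactness. Let $\delta_j$ be their distances from $\widehat x$. Step 3 multiplies the distance by at most $1+\overline\gamma$. Hence Lemma 1 gives $\delta_{j+1}=o(\delta_j)$, and $\delta_{j+1}=\mathcal O(\delta_j^2)$ for a Lipschitz Hessian. □

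## 3 `XCG`, an extrapolated version of `DESC`

This section is organized as follows:

- Subsection 3.1 describes the stationary points of $F_\lambda$ for small $\lambda$.
- Subsection 3.2 shows that Lemmas 1 and 2 apply within a radius that is a power of $\lambda$.
- Subsection 3.3 states the algorithm.
- Subsection 3.4 proves that extrapolation eventually never fails.
- Subsection 3.5 derives the complexity bound.

### 3.1 Branches of stationary points

We call globally subanalytic sets, and maps with such graphs, **definable**. We need the following standard facts. For (T1)–(T4) see [13, 14], and for (T5) see [12].

(T1) Semialgebraic sets are definable, and so are sets described by first-order formulas in definable sets. In particular, derivatives of definable functions are definable. So is the result of a bounded number of arithmetic operations, fixed rational powers, comparisons and evaluations of definable functions.

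(T2) A definable function on an open set $\Omega\subseteq\mathbb R^n$ is $C^3$ on a definable open set $U\subseteq\Omega$ with $\dim(\Omega\setminus U)<n$.

(T3) For a definable map, the set $Y_d$ of points whose fibers have dimension $d$ is definable, and its preimage has dimension $d+\dim Y_d$. Definable sets of dimension zero are finite. A definable subset of $\mathbb R^n$ of dimension less than $n$ has a nowhere dense closure of measure zero.

(T4) A definable subset of $\mathbb R$ either contains or misses some interval $]0,\lambda_0[$. A definable subset of $]0,\infty[\,\times\,\mathbb R^n$ with discrete fibers is, over some such interval, a finite union of graphs of definable maps.

(T5) For small $\lambda>0$, a definable function of $\lambda$ equals a convergent Puiseux series $\sum_{k\ge k_0}a_k\lambda^{k/q}$, with integers $k_0$ and $q\ge1$.

For $c\in\Omega$, put

$$S_\lambda:=\{x\mid F_\lambda(x)\le f(c)\}.$$

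Under (A1), this is a compact subset of $\Omega$ containing $c$, and

$$\lambda\|x-c\|\le\sqrt{2\lambda\Delta}\qquad\text{for }x\in S_\lambda. \tag{10}$$

**Lemma 3** *Suppose that (A1) and (A3) hold. There is a closed, nowhere dense set $E$ of measure zero with the following property. For every $c\in\Omega\setminus E$ there are $\lambda_0>0$ and finitely many definable curves $\xi_j:\,]0,\lambda_0[\,\to\Omega$ such that:*

*(i) The stationary points of $F_\lambda$ in $S_\lambda$ are exactly the points $\xi_j(\lambda)$.*

*(ii) The function $F_\lambda$ is $C^3$ near $\xi_j(\lambda)$, with nonsingular Hessian. For each $j$, this Hessian is positive definite either for all $\lambda\in\,]0,\lambda_0[$ or for none.*

*(iii) There are an integer $q\ge1$ and constants $\rho\in\,]0,1]$ and $H$ such that*

$$\lambda\,(\xi_j(\lambda)-c)=\chi_j(\lambda^{1/q}),$$

*where $\chi_j$ is holomorphic near the disc $|\sigma|\le\rho$ and satisfies $\|\chi_j\|\le H$ on it.*

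*Proof* Take $U$ from (T2), and let $W$ be the set of all $(x,\lambda)\in\Omega\,\times\,]0,\infty[$ with

$$x\notin U,\qquad\text{or}\qquad x\in U\ \text{ and }\ \det(\nabla^2f(x)+\lambda I)=0.$$

The first part of $W$ has dimension at most $n$. So does the second, since each $x$ admits at most $n$ values of $\lambda$.

Consider the definable map $\Phi(x,\lambda):=x+g(x)/\lambda$ on $W$. By (T3), the points with an infinite fiber form a definable set of dimension at most $n-1$. Let $E$ be its closure.

The equations $\nabla F_\lambda(x)=0$ and $x+g(x)/\lambda=c$ are equivalent. Hence, for $c\notin E$, only finitely many pairs in $W$ satisfy $\nabla F_\lambda(x)=0$. For small $\lambda$, every stationary point of $F_\lambda$ in $\Omega$ therefore lies in $U$ and has a nonsingular Hessian. Such points are isolated, so (T4) gives (i) and (ii).

Apply (T5) to the components of $\lambda(\xi_j(\lambda)-c)$, with a common denominator $q$. By (10), no negative powers occur. This gives (iii), after decreasing $\lambda_0$. □

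We call $\xi_j$ a **minimal branch** if its Hessians are positive definite.

### 3.2 A polynomial radius of convergence

The Hessians along a branch may become singular as $\lambda\to0$, and the branch may approach points where $f$ is not $C^2$. The constants in Lemmas 1 and 2 then deteriorate. They do so only polynomially, because a cycle consists of a bounded number of operations.

**Lemma 4** *In the setting of Lemma 3, there are an integer $a\ge1$ and a number $\lambda_1\in\,]0,\min(\lambda_0,1)[$ such that the following holds whenever $0<\lambda<\lambda_1$ and $0<\delta\le\lambda^a$.*

*(i) If $\xi$ is a minimal branch and $\|x-\xi(\lambda)\|\le\delta$, then $x\in\Omega$ and*

$$\|g(x)-g(\xi(\lambda))\|\le\lambda,\qquad\|\texttt{CYCLE}(F_\lambda,x,\infty)-\xi(\lambda)\|\le\|x-\xi(\lambda)\|^{3/2}.$$

*(ii) If $x\in S_\lambda$ and $\|\nabla F_\lambda(x)\|\le\delta^2$, then either $\|x-\xi(\lambda)\|\le\delta$ for a minimal branch $\xi$, or some probe for $F_\lambda$ at $x$ with parameter $\delta$ succeeds.*

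*Proof* Let $P(\lambda,\delta)$ be the statement that (i) and (ii) hold, with the added requirement that the cycle in (i) and the successful probe in (ii) make all their evaluations in $\Omega$. This statement involves only the restriction of $f$ to $\Omega$. By (T1), it describes a definable set of pairs $(\lambda,\delta)$.

Fix $\lambda<\lambda_0$. We show that $P(\lambda,\delta)$ holds for all sufficiently small $\delta$. Part (i) follows from the openness of $\Omega$, the continuity of $g$, and Lemma 1 with $\omega(t)=\mathcal O(t)$.

For (ii), compactness of $S_\lambda$ shows that the points in question approach the finite set $\{\xi_j(\lambda)\}$ uniformly as $\delta\to0$. The Hessians there are nonsingular, so each such point is within $\mathcal O(\delta^2)$ of some $\xi_j(\lambda)$. If this branch is minimal, the first alternative holds. Otherwise Lemma 2 gives the second.

Consequently,

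$$r(\lambda):=\sup\{r\le1\mid P(\lambda,\delta)\text{ holds for all }0<\delta<r\}$$

is a positive definable function. By (T5), $r(\lambda)>\lambda^a$ for some integer $a\ge1$ and all small $\lambda$. □

### 3.3 The `XCG` algorithm

For an integer $m\ge2$ and $0<s\le1/m$, put $M:=m^2$ and define

$$t_i:=s-i\,s^M,\qquad\ell_i:=\prod_{\substack{0\le j\le M\\ j\ne i}}\frac{s^2-t_j}{t_i-t_j}\qquad(i=0,\dots,M). \tag{11}$$

The $\ell_i$ are the Lagrange weights for extrapolation from the nodes $t_i$ to $s^2$. Since $Ms^M\le s^{M-2}\le s^2\le s/2$, all nodes lie in $[s^2,s]$.

**Algorithm 3** `TRIAL`$(m)$, **CG with extrapolated restarts**

*Starting phase*

1. Put $s=1/m$, $\lambda=s^m$, $\delta=\lambda^m$ and $x=c$.
2. Replace $x$ by `DESC`$(F_\lambda,x,\delta^2)$.
3. Run the $n$ probes for $F_\lambda$ at $x$ with parameter $\delta$. If one succeeds, replace $x$ by its output and go to step 2.

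*Sweep*

4. Put $z=0$. For $i=0,\dots,M$, with $t_i$ and $\ell_i$ from (11):
   - apply `CYCLE`$(F_{t_i^m},\,\cdot\,,\infty)$ to $x$ repeatedly, $m$ times, and store the result in $x$;
   - replace $z$ by $z+\ell_i\,t_i^m\,(x-c)$.
5. Replace $s$ by $s^2$, and then $x$ by $c+z/s^m$.
6. If $\|g(x)\|>s$ or $f(x)\ge f(x^0)$, end the trial. Otherwise **report** $x$ and go to step 4.

Under (A1), the starting phase is finite. Its iterates stay in the compact set $S_\lambda$, each call of `DESC` terminates, and each successful probe decreases $F_\lambda$ by at least $\delta^2$. A sweep uses at most

$$(m^2+1)\,m\,(3n+1)+2\le4m^3(n+1) \tag{12}$$

evaluations.

**Algorithm 4** `XCG`, **extrapolated nonlinear CG method**

*Input:* $x^0$, a center $c\in\Omega$, and a tolerance $\varepsilon$.

1. Start process I, which is `DESC`$(f,x^0,\varepsilon)$, and run it up to its first stopping test.
2. Start process II, which runs `TRIAL`$(2)$, `TRIAL`$(3)$, and so on, each beginning when the previous one ends. Let the two processes alternate, one evaluation at a time.
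3. Stop when process I returns a point, or when process II reports a point with $\|g(x)\|\le\varepsilon$.

The output satisfies (2). The extrapolated point is accumulated in the single vector $z$, so the number of stored vectors does not depend on $m$. The tolerance enters only through the stopping tests.

### 3.4 A trial that never ends

**Theorem 2** *Suppose that (A1) and (A3) hold and $c\in\Omega\setminus E$, and let $q$ be as in Lemma 3. Then `TRIAL`$(m)$ never ends if $m$ is a sufficiently large multiple of $q$.*

*Proof* Take $a,\lambda_1,\rho,H$ from Lemmas 3 and 4. Let $m$ be a multiple of $q$ so large that

$$m^{-m}<\lambda_1,\qquad m\ge\max\{4a+5,\ 4/\rho^2,\ H^2\},\qquad 2H/\rho+mH\le m^2,\qquad(3/2)^m\ge M^2,$$

and

$$s^m+\sqrt{2\Delta}\,s^{m/2}\le s\qquad\text{for }0<s\le1/m. \tag{13}$$

In the starting phase, $\delta=\lambda^m\le\lambda^a$. When this phase finishes, no probe has succeeded. By Lemma 4(ii), there is a minimal branch $\xi$ such that, with $X(t):=\xi(t^m)$,

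$$\|x-X(s)\|\le s^{am}. \tag{14}$$

We show that a sweep starting with (14) and $s\le1/m$ restores (14) with $s^2$ in place of $s$, and passes the test in step 6. The theorem then follows by induction.

*Bounds for the branch.* Let $\chi$ be the function associated with $\xi$ in Lemma 3(iii). Since $m/q$ is a positive integer and $\rho\le1$, the function $w(t):=\chi(t^{m/q})$ is holomorphic near the disc $|t|\le\rho$ and bounded by $H$ on it. For $0<t\le s$,

$$w(t)=t^m(X(t)-c).$$

As $s\le\rho/2$, Cauchy's estimates give

$$\|w^{(k)}(t)\|\le k!\,H\,(2/\rho)^k\qquad(0\le t\le s). \tag{15}$$

In particular, for $s^2\le t\le s$,

$$\|X'(t)\|\le(2H/\rho+mH)\,t^{-m-1}\le s^{-2m-4}. \tag{16}$$

*Accuracy at the nodes.* Let $y_i$ be the point obtained at node $t_i$. Suppose that the cycles at this node start within $t_i^{am}\le s$ of $X(t_i)$. For $i=0$, this is (14). Applying Lemma 4(i) $m$ times gives

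$$\|y_i-X(t_i)\|\le s^{(3/2)^m}\le s^{M^2}. \tag{17}$$

If $i<M$, then (16) and $m\ge4a+5$ imply

$$\|y_i-X(t_{i+1})\|\le s^{M^2}+s^{M-2m-4}\le s^{M-2m-5}\le s^{2am}\le t_{i+1}^{am}.$$

So the next node starts close enough, and (17) holds for all $i$.

*Extrapolation error.* Apply the remainder formula for polynomial interpolation to $v^Tw$, for each real unit vector $v$. With (15) and $|s^2-t_j|\le s$, we obtain

$$\Big\|w(s^2)-\sum_i\ell_i\,w(t_i)\Big\|\le H\,(2s/\rho)^{M+1}\le s^{M/2}, \tag{18}$$

where the last step uses $2s/\rho\le\sqrt s$ and $H\sqrt s\le1$. The weights satisfy

$$\sum_i|\ell_i|\le\Big(\frac s{s^M}\Big)^M\sum_{i=0}^M\frac1{i!\,(M-i)!}=\frac{2^M}{M!}\,s^{M-M^2}\le s^{M-M^2}.$$

Together with (17), this gives $\|z-\sum_i\ell_iw(t_i)\|\le s^M$. By (18), the new point $x^+=c+z/s^{2m}$ satisfies

$$\|x^+-X(s^2)\|\le s^{-2m}\big(s^{M/2}+s^M\big)\le s^{M/2-2m-1}\le s^{2am}.$$

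This is (14) for $s^2$.

*The test.* Put $\lambda^+:=s^{2m}$. By Lemma 4(i), $x^+\in\Omega$. Since $g(\xi(\lambda^+))=-\lambda^+(\xi(\lambda^+)-c)$, Lemma 4(i), (10) and (13) give

$$\|g(x^+)\|\le\lambda^++\sqrt{2\lambda^+\Delta}\le s^2.$$

Hence $x^+$ is reported. □

### 3.5 Complexity of `XCG`

Let $N(\varepsilon)$ be the total number of function and gradient evaluations made by `XCG`.

**Theorem 3** *Let $f$ be continuously differentiable and satisfy (A1), and let $c\in\Omega$.*

*(i) If (A2) holds, then $N(\varepsilon)=\mathcal O(\varepsilon^{-2})$. If in addition $f$ is strongly convex, then $N(\varepsilon)=\mathcal O(\log\varepsilon^{-1})$.*

*(ii) Suppose that (A2) holds, $\{f\le f(x^0)\}$ is bounded, and $\varepsilon=0$. Then either `XCG` stops at a stationary point, or the test points of process I have accumulation points, all of which are stationary.*

*(iii) Suppose that (A2) holds, $\{f\le f(x^0)\}$ is bounded, and its only stationary point is a strong local minimizer. Then $N(\varepsilon)=o(\log\varepsilon^{-1})$. If the Hessian is Lipschitz continuous near the minimizer, then $N(\varepsilon)=\mathcal O(\log\log\varepsilon^{-1})$.*

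*(iv) Suppose that (A3) holds and $c$ lies outside the null set $E$ of Lemma 3. Then there are integers $m$ and $N_0$, depending on $f$, $x^0$ and $c$ but not on $\varepsilon$, such that*

$$N(\varepsilon)\le N_0+8m^3(n+1)\,\log_2\log_2\varepsilon^{-1}\qquad\text{for }0<\varepsilon\le\tfrac12. \tag{19}$$

*(v) If $f$ is a strictly convex quadratic, `XCG` stops after at most $n$ CG steps.*

*Proof* Apart from $\mathcal O(n)$ initial evaluations, `XCG` costs at most twice as much as either process alone. So (i)–(iii) follow from Theorem 1.

(iv) Consider process II without the stopping test. By Theorem 2, there is a first trial, with index $m$, that never ends. The earlier trials and the starting phase of this trial use finitely many evaluations, and their number does not depend on $\varepsilon$.

We need not know whether this $m$ satisfies the conditions in the proof of Theorem 2. Since step 6 never ends the trial, its $k$th sweep reports a point in $\Omega$ with

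$$\|g(x)\|\le m^{-2^k}\le2^{-2^k}.$$

Thus at most $1+\log_2\log_2\varepsilon^{-1}$ sweeps are needed, and (12) gives (19).

(v) The first cycle of process I is the linear CG method (6), and it is completed before process II starts. □

A center drawn from any distribution with a density on $\Omega$ satisfies the hypothesis of (iv) with probability one. The exceptional set can also be avoided deterministically.

**Corollary 1** *Let `TRIAL`$(m)$ use its own center $c_m$, and skip the trial if $f(c_m)\ge f(x^0)$. Fix the sequence $(c_m)$ so that every point of $\mathbb Q^n$ occurs as $c_{j!}$ for infinitely many $j$. Then the resulting deterministic method satisfies a bound of the form (19) for every continuously differentiable $f$ satisfying (A1) and (A3).*

*Proof* The set $\Omega\setminus E$ is open and nonempty, so it contains a rational point $c$. All large factorials are multiples of the integer $q$ belonging to $c$. By Theorem 2, some trial never ends, and the proof of Theorem 3(iv) applies. □

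For bounded sublevel sets, one further test gives convergence of the points themselves.

**Corollary 2** *In the setting of Theorem 3(iv), let $\Omega$ be bounded. In step 6 of Algorithm 3, end the trial also if $x$ is farther than $s$ from the point at which the sweep began. Then (19) remains valid. Without the stopping test, process II has a last trial, and the points $x^{(k)}$ reported by it converge to a stationary point $x^*$, with*

$$\|x^{(k)}-x^*\|\le m^{-2^k},$$

*where $m$ is the index of that trial.*

*Proof* The branches are now bounded. By Lemma 3(iii), they have limits $\xi(0)$, and $\|\xi(\lambda)-\xi(0)\|\le C\lambda^{1/q}$. In the proof of Theorem 2, a sweep therefore moves the point by at most $2s^{am}+2Cs^{m/q}$. For large $m$, this is at most the new parameter $s^2$. So Theorem 2 and (19) remain valid.

In the trial that never ends, $\|x^{(k+1)}-x^{(k)}\|\le m^{-2^{k+1}}$. Summing gives the error bound, and $g(x^*)=0$ by continuity. □

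The proof of Theorem 3(iv) does not use process I. One may replace that process by another method, such as those in [5, 20], and obtain its worst-case bound, up to a factor of two, together with (19).

## 4 A lower bound

The order $\log\log\varepsilon^{-1}$ is necessary even for strongly convex analytic functions of one variable. The argument follows the idea of Brent, Winograd & Wolfe [4] for root finding.

**Theorem 4** *Consider a deterministic rule that chooses each point $x_k\in\mathbb R$, $k\ge1$, from the values of $f$ and $f'$ at the earlier points. There is a real analytic $f$ with $\frac12\le f''\le\frac32$ for which*

$$|f'(x_k)|\ge\tfrac12\,4^{-4^k}\qquad\text{for all }k.$$

*Hence reaching $|f'(x_k)|\le\varepsilon<\frac12$ requires $k\ge\log_4\log_4(2\varepsilon)^{-1}$.*

*Proof* Put $b_k:=4^{-4^k}$, so that $6\sum_{l>k}b_l\le b_k$. Starting from $f_0(x)=x^2/2$, we construct $f_k=f_{k-1}+\beta_k\psi_k$, with minimizers $z_k$, such that

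$$|\beta_k|\le2^{-k-3},\qquad|z_k-z_{k-1}|\le6b_k,\qquad|z_k-x_k|\ge2b_k. \tag{20}$$

Suppose that this has been done for all indices below $k$. Let $x_k$ be the $k$th point chosen for $f_{k-1}$, and define

$$\psi_k(x):=\tanh(x-z_{k-1})\prod_{j<k}\tanh^2(x-x_j).$$

This function has double zeros at the earlier points, so adding a multiple of it changes none of the earlier answers. It is bounded by $1$ on the strip $|\operatorname{Im}x|\le\pi/4$. By Cauchy's estimate, $|\psi_k''|\le4$ on $\mathbb R$.

By (20), $|z_{k-1}-x_j|\ge b_j$ for $j<k$. Hence

$$\pi_k:=\psi_k'(z_{k-1})\ge\prod_{j<k}(b_j/2)^2.$$

Choose $|\beta_k|:=3b_k/\pi_k$. Since $(4^k+8)/3\ge4k$,

$$|\beta_k|\le3\cdot4^{\,k-1-(4^k+8)/3}\le2^{-k-3}.$$

It follows that $\frac12\le f_k''\le\frac32$. As $|f_k'(z_{k-1})|=3b_k$, the minimizer moves by a distance between $2b_k$ and $6b_k$. Choose the sign of $\beta_k$ so that it moves away from $x_k$. This proves (20).

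The series $\sum\beta_k\psi_k$ converges uniformly on the strip. So $f:=\lim f_k$ is real analytic, satisfies $\frac12\le f''\le\frac32$, and produces the same points $x_k$. Its minimizer $z=\lim z_k$ satisfies $|z-x_k|\ge b_k$, whence $|f'(x_k)|\ge b_k/2$. □

This function satisfies (A1)–(A3). Adding $\frac12\sum_{i=2}^nx_i^2$ extends the lower bound to any dimension.

## 5 Conclusion

For continuously differentiable functions satisfying (A1) and (A3), and for almost every center, `XCG` reaches a gradient norm of at most $\varepsilon$ after $\mathcal O(\log\log\varepsilon^{-1})$ evaluations. No nondegeneracy, isolatedness or growth condition is needed. Corollary 1 removes the condition on the center, and Theorem 4 shows that the order is optimal for deterministic methods.

The method uses gradient-free line searches and a fixed number of vectors. It retains finite termination on strictly convex quadratics and, under (A1) and (A2), the $\mathcal O(\varepsilon^{-2})$ bound.

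The analysis gives no explicit bounds on $m$ and $N_0$, and the closely spaced nodes in (11) call for high precision. We report no numerical experiments. Explicit constants for polynomials of given degree and a version suited to floating-point arithmetic remain open.
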